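# A stochastic game for the exact Hölder exponent of a linear matrix inequality, with an application to monotone affine second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best Hölder exponent in the error bound of every feasible linear matrix inequality. It equals the value of a two-player coin-tossing game defined by the data, in which facial reduction is one particular strategy. The exponent is 1 or a rational number in $(0,1/2]$, and all these values occur. For $k$ second-order cone constraints of any dimensions, its denominator is at most $2^k$. We then consider the Fischer–Burmeister least-square residual of a solvable monotone affine complementarity problem over second-order cones, or over any symmetric cone. If $v$ is the value of the associated game, the best exponent at each maximally complementary solution is $\min\{1,v/(1-v)\}$. At other solutions it lies between $v$ and this number, and deciding whether it equals 1 is coNP-hard. Even when the solution is unique, computing the exponent is at least as hard as solving simple stochastic games.

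**Keywords:** second-order cone complementarity problem; linear matrix inequality; Hölder error bound; facial reduction; simple stochastic game

## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be a product of $q$ second-order cones (SOCs). Given $F,G:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Pan and Chen [16] recast (1) as an over-determined system $\Phi(\zeta)=0$. For fixed $\rho_1,\rho_2\in(0,1)$, the operator $\Phi$ collects the Fischer–Burmeister terms and the gap terms

$$\rho_1\big[(F_i^2+G_i^2)^{1/2}-F_i-G_i\big],\qquad \rho_2\max\{0,\langle F_i,G_i\rangle\},\qquad i=1,\dots,q.$$

In the absence of strict complementarity, their local analysis assumes the case $\gamma=1$ of the error bound

$$\operatorname{dist}(\zeta,S)\le\kappa\|\Phi(\zeta)\|^{\gamma}\quad\text{for all $\zeta$ near }\bar\zeta, \tag{2}$$

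where $S$ is the solution set and $\bar\zeta\in S$. They obtained $\gamma=1/2$ under a uniform Cartesian P-property and asked which conditions on $F$ and $G$ give $\gamma=1$. We study the broader question of which exponent a given problem has. Our standing assumption on (1) is

$$F,G\text{ are affine},\quad \langle F'd,G'd\rangle\ge0\ \ \forall d,\quad F'+G'\text{ is non-singular},\quad S\neq\emptyset. \tag{3}$$

It covers solvable problems with $G(\zeta)\equiv\zeta$ and $F$ monotone affine. It also covers solvable Karush–Kuhn–Tucker (KKT) systems of linear and convex quadratic second-order cone programs (SOCPs).

For polyhedral cones the exponent is 1 [19]. For non-polyhedral cones, sufficient conditions for Lipschitz bounds are given in [8,9,12,23]. Without such conditions, the basic tool is Sturm's theorem [22]: a feasible linear matrix inequality (LMI) that needs $d$ steps of facial reduction has an error bound with exponent $2^{-d}$. See [13,14] for SOCs and symmetric cones, and [15,17,21] for work on tightness and on the relation between $d$ and the actual error.

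Sturm's exponent is sharp in the worst case, but it need not be the exponent of a given system. For example, consider

$$\xi_1^2\le\xi_3,\qquad \xi_2^2\le\xi_1\xi_3,\qquad \xi_3^2\le\xi_2\xi_4,\qquad \xi_4\le0,\qquad \xi\ge0, \tag{4}$$

with the first three constraints written as $2\times2$ LMIs. Its exact exponent is $2/5$, which no count of reduction steps can produce. To our knowledge, no formula for the exact exponent of a general LMI or SOC system has been available.

We give such a formula and carry it over to $\Phi$.

- The exact exponent of every feasible LMI is the value $v$ of a coin-tossing game (Theorem 4.1). No regularity or genericity is assumed. The value is rational, with an explicit bound on its denominator (Theorem 4.2).
- Under (3), the exact exponent in (2) is $\min\{1,v/(1-v)\}$ at every maximally complementary solution, where $v$ is the value of an LMI describing $S$. At every other solution it lies between $v$ and this number (Theorem 5.3).
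- Every rational number in $(0,1/2]$ occurs as an exponent, and computing the exponent is at least as hard as solving simple stochastic games (Theorem 6.2). At solutions that are not maximally complementary, testing (2) with $\gamma=1$ is coNP-hard (Theorem 6.3).

Two earlier ideas are close to ours. Allamigeon, Gaubert and Skomra [1,2] discovered the link between $2\times2$ minors of LMIs and stochastic games. Their correspondence concerns matrices over Puiseux series with generic valuations. Our coefficients are real, so all non-zero coefficients have the same valuation and cancellations must be taken into account. For this reason our game is played on all vectors rather than on coordinates. Pataki and Touzov [18] used $2\times2$ minors and facial reduction to derive one-sided estimates, with rational exponents, on the size of solutions. The main new step here is a converse valid for every feasible LMI: if the game cannot improve an estimate, then an explicit curve attains it.

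We write $\mathbb S^m$ for the symmetric matrices of order $m$ with the trace inner product, and put $b\odot c:=bc^{\mathrm T}+cb^{\mathrm T}$. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$. The affine hull and the relative interior are denoted by aff and ri.

## 2. Preliminaries

This section defines the exponent and the game, and lists the facts about cones that we need.

**DEFINITION 2.1** *Let $r\ge0$ be a function with zero set $X$. The exact exponent of $r$ at $\bar x\in X$ is the supremum of the $\gamma\in(0,1]$ such that $\operatorname{dist}(x,X)=O(r(x)^\gamma)$ on some neighbourhood of $\bar x$.*

Consider an LMI with non-empty feasible set $X\subseteq\mathbb R^p$, together with its residual:

$$M(\xi):=M_0+\sum_{i=1}^p\xi_iM_i\succeq0,\qquad \lambda(\xi):=\max\{0,-\lambda_{\min}(M(\xi))\}. \tag{5}$$

Here $M_i\in\mathbb S^m$, and we set $\mathcal M:=\operatorname{span}\{M_0,\dots,M_p\}$.

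**DEFINITION 2.2** *Let $\ell$ be a finite, possibly empty, list of pairs $(b_l,c_l)\in\mathbb R^m\times\mathbb R^m$.*

(a) *$\ell$ is a move at $a\in\mathbb R^m$ if $aa^{\mathrm T}\preceq Y+\sum_l b_l\odot c_l$ for some $Y\in\mathcal M^\perp$.*

(b) *$\ell$ is an opening if $\operatorname{aff}X=\{\xi\mid b_l^{\mathrm T}M(\xi)c_l=0\text{ for all }l\}$.*

The game has two players, Max and Min. Max starts by naming an opening. Whenever Max names the empty list, Max wins. Otherwise Min selects a pair from the list, a fair coin selects one of its two vectors as the new position, and Max names a move at that position. Min wins an infinite play.

Formally, for $f:\mathbb R^m\to[0,1]$ put

$$f[\ell]:=\min_l\frac{f(b_l)+f(c_l)}2,\qquad f[\emptyset]:=1,\qquad (\mathcal Tf)(a):=\sup\{f[\ell]\mid \ell\text{ is a move at }a\}.$$

The single pair $(a,a)$ is always a move at $a$. The function $\nu_N:=\mathcal T^N0$ gives the probability with which Max can force a win within $N$ moves, and it increases with $N$. The *value function* and the *value* of (5) are

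$$\nu:=\lim_{N\to\infty}\nu_N,\qquad v:=\sup\{\nu[\ell]\mid\ell\text{ is an opening}\}. \tag{6}$$

We next turn to $\mathcal K$; see [11]. Let $e$ be the Jordan identity and $L_x$ the symmetric matrix of Jordan multiplication by $x$. For a single SOC, $L_x$ is the arrow matrix of $x=(x_1,x_2)$, with eigenvalues among $x_1\pm\|x_2\|$ and $x_1$. Put

$$\mathcal C:=\{(x,y)\in\mathcal K\times\mathcal K\mid\langle x,y\rangle=0\}.$$

- **(K1)** $\mathcal K$ is self-dual, $L_e=I$, and $\operatorname{dist}(x,\mathcal K)\asymp\max\{0,-\lambda_{\min}(L_x)\}$.
- **(K2)** On $\operatorname{int}\mathcal K$, the map $x\mapsto-x^{-1}$ is the gradient of a convex barrier, and $\langle x,x^{-1}\rangle=\langle e,e\rangle$. There is a constant $C$ such that $C\langle u,x^{-1}\rangle x-u\in\mathcal K$ for all $u\in\mathcal K$ and $x\in\operatorname{int}\mathcal K$.
- **(K3)** On bounded sets, $\|\Phi(\zeta)\|\asymp\operatorname{dist}((F(\zeta),G(\zeta)),\mathcal C)$.

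The last part of (K2) is clear for $x=e$, and follows in general by applying the quadratic representation of $x^{1/2}$. For (K3), we use the theorem of [4] that the Fischer–Burmeister function and $\phi:=x-\Pi_{\mathcal K}(x-y)$ have norms within constant factors of each other. Since $(x-\phi,y-\phi)\in\mathcal C$, this gives the lower bound on $\|\Phi\|$. The upper bound holds because all terms of $\Phi$ are locally Lipschitz in $(x,y)$ and vanish on $\mathcal C$.

These three facts hold for every symmetric cone.

## 3. Properties of the value function $\nu$

We show in this section that $\nu(a)$ is the exact order of $a^{\mathrm T}(M(\xi)+tI)a$ over the points with residual at most $t$ in a ball about a feasible point. We begin with the structure of $\nu$.

**LEMMA 3.1** *We have $\mathcal T\nu=\nu$. For every $f:\mathbb R^m\to[0,1]$ and $\theta\le1$, the set $\{a\mid(\mathcal Tf)(a)\ge\theta\}$ is a linear subspace.*

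*Proof* Monotonicity gives $\mathcal T\nu\ge\nu$. For a fixed move $\ell$ at $a$ we have $\nu_N[\ell]\le\nu(a)$. Since $\ell$ is finite, $\nu[\ell]\le\nu(a)$, and hence $\mathcal T\nu\le\nu$.

The empty list is a move at $0$. If $a''$ is a linear combination of $a$ and $a'$, then $a''a''^{\mathrm T}\preceq k\,aa^{\mathrm T}+k\,a'a'^{\mathrm T}$ for some integer $k\ge1$. Thus $k$ copies of a move at $a$, followed by $k$ copies of a move at $a'$, form a move at $a''$. It follows that $(\mathcal Tf)(a'')\ge\min\{(\mathcal Tf)(a),(\mathcal Tf)(a')\}$. ■

The sets $\{\nu\ge\theta\}$ therefore form a finite chain of subspaces. Choose an orthonormal basis $e_1,\dots,e_m$ adapted to this chain, and put $w_i:=\nu(e_i)$. Then, for $a\ne0$,

$$\nu(a)=\min\{w_i\mid \langle a,e_i\rangle\ne0\}. \tag{7}$$

From now on all matrices are written in this basis.

**LEMMA 3.2** *Let $B\subset\mathbb R^p$ be bounded and $a\in\mathbb R^m$. Then $a^{\mathrm T}(M(\xi)+tI)a=O(t^{\nu(a)})$, uniformly over $t\in(0,1]$ and $\xi\in B$ with $\lambda(\xi)\le t$. In particular, $M(\xi)a=0$ if $\xi\in X$ and $\nu(a)>0$.*

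*Proof* We may take $B$ to be a closed ball meeting $X$. For $a\ne0$, the maximum of $a^{\mathrm T}(M(\xi)+tI)a$ over these $\xi$ is a bounded semi-algebraic function of $t$, and is at least $t\|a\|^2$. By its Puiseux expansion [5], it is $\asymp t^{\omega(a)}$ for some $\omega(a)\in[0,1]$. Put $\omega(0):=1$.

Let $A=M(\xi)+tI\succeq0$. For any move at $a$, the Cauchy–Schwarz inequality gives

$$a^{\mathrm T}Aa\le\langle Y,A\rangle+2\sum_l b_l^{\mathrm T}Ac_l\le t\operatorname{tr}Y+2\sum_l(b_l^{\mathrm T}Ab_l)^{1/2}(c_l^{\mathrm T}Ac_l)^{1/2}.$$

Hence $\omega\ge\mathcal T\omega$. By induction $\omega\ge\nu_N$ for all $N$, so $\omega\ge\nu$. The last assertion follows by letting $t\to0$. ■

For the converse, let $w'\in[0,1]^m$ be arbitrary. Call $(w_i'+w_j')/2$ the *level* of the entry $(i,j)$, and define

$$U_\theta(w'):=\{A\in\mathbb S^m\mid A_{ij}=0\text{ for all entries of level}>\theta\}.$$

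We call $w'$ *admissible* if, for each value $\theta<1$ taken by $w'$, some $N_\theta\in\mathcal M\cap U_\theta(w')$ has a positive definite principal submatrix on $\{i\mid w_i'=\theta\}$. We abbreviate $U_\theta(w)$ to $U_\theta$.

**LEMMA 3.3** *The vector $w$ is admissible.*

*Proof* Suppose that the condition fails at a value $\theta<1$, and let $J=\{i\mid w_i=\theta\}$. The $J\times J$ submatrices of the elements of $\mathcal M\cap U_\theta$ form a subspace that contains no positive definite matrix. By separation, there is a non-zero $P\succeq0$ supported on $J\times J$ with

$$P\in(\mathcal M\cap U_\theta)^\perp=\mathcal M^\perp+U_\theta^\perp.$$

Thus $P=Y+\sum\alpha_{ij}\,e_i\odot e_j$, where $Y\in\mathcal M^\perp$ and only entries of level greater than $\theta$ occur.

Choose $a\ne0$ with $aa^{\mathrm T}\preceq P$. The pairs $(\alpha_{ij}e_i,e_j)$ form a move at $a$, so $\nu(a)=(\mathcal T\nu)(a)>\theta$. But $a$ is supported on $J$, and (7) gives $\nu(a)=\theta$, a contradiction. ■

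**LEMMA 3.4** *Let $w'$ be admissible, and put $N_1:=I$ and $\Delta_t:=\operatorname{diag}(t^{-w_i'/2})$. Define*

$$A(t):=\sum_\theta R^{\theta^2}t^\theta N_\theta, \tag{8}$$

*where $\theta$ runs over $\{w'_1,\dots,w'_m\}\cup\{1\}$. If $R$ is large enough, then $\Delta_tA(t)\Delta_t$ tends to a positive definite matrix as $t\downarrow0$.*

*Proof* Let the entry $(i,j)$ have level $\sigma$. The $(i,j)$ entry of $\Delta_t(t^\theta N_\theta)\Delta_t$ is $t^{\theta-\sigma}(N_\theta)_{ij}$. It is zero if $\sigma>\theta$, and tends to zero if $\sigma<\theta$. Hence the limit $\hat A$ exists. We have $\hat A_{ij}=R^{\sigma^2}(N_\sigma)_{ij}$ if $\sigma$ is a value of $w'$, and $\hat A_{ij}=0$ otherwise.

Multiply the $i$th row and column of $\hat A$ by $R^{-(w_i')^2/2}$, for each $i$. The factor $R^{\sigma^2}$ becomes $R^{-(w_i'-w_j')^2/4}$. As $R\to\infty$, the scaled matrix therefore tends to a block diagonal matrix. Its blocks are the principal submatrices of the $N_\theta$ on $\{i\mid w_i'=\theta\}$, all of which are positive definite. ■

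The next lemma converts such matrix curves into points near any feasible point.

**LEMMA 3.5** *Let $R\ge0$, and let $B(t)\succeq0$ be a bounded family with $B(t)-RtI\in\mathcal M$. For every $\bar\xi\in X$ and every neighbourhood of $\bar\xi$, there are $\kappa>0$, numbers $\sigma(t)\ge0$ and points $\xi(t)$ in that neighbourhood such that*

$$\kappa M(\xi(t))=B(t)-RtI+\sigma(t)M(\bar\xi),\qquad \kappa\,(M(\xi(t))+tI)\succeq B(t).$$

*In particular, $\lambda(\xi(t))\le t$.*

*Proof* Write $B(t)-RtI=\eta_0(t)M(\bar\xi)+\sum_{i\ge1}\eta_i(t)M_i$ with bounded coefficients. Take a large $\kappa\ge\max\{R,\sup_t\eta_0(t)\}$, and put $\xi_i(t)=\bar\xi_i+\eta_i(t)/\kappa$ and $\sigma(t)=\kappa-\eta_0(t)$. ■

Lemmas 3.3–3.5 show that the exponent in Lemma 3.2 is exact for $a\neq0$. They also impose a rigid structure on $w$.

**PROPOSITION 3.6** *Every value $\theta\in(0,1)$ of $w$ is the level of an entry $(i,j)$ such that $w_i\ne w_j$ and $A_{ij}\ne0$ for some $A\in\mathcal M$.*

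*Proof* Suppose not. Obtain $w'$ from $w$ by replacing the value $\theta$ with $\theta-\eta$, for a small $\eta>0$. No level increases, so the matrices that verify admissibility for the other values still do so.

Each non-zero entry of $N_\theta$ either has level below $\theta$ or satisfies $w_i=w_j=\theta$. For small $\eta$, its new level is at most $\theta-\eta$ in both cases. Hence $w'$ is admissible.

Take $i$ with $w_i=\theta$. Lemmas 3.4 and 3.5 give a constant $c>0$ and bounded points $\xi(t)$ with $\lambda(\xi(t))\le t$ and $e_i^{\mathrm T}(M(\xi(t))+tI)e_i\ge c\,t^{\theta-\eta}$. This contradicts Lemma 3.2. ■

## 4. The exact exponent of a linear matrix inequality

We can now prove the main theorem.

**THEOREM 4.1** *For every feasible LMI (5), the exact exponent of $\lambda$ at every point of $X$ equals the value $v$. More precisely:*

(a) *The supremum in (6) is attained, and*
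$$v=\min\big(\{1\}\cup\{\theta\ge0\mid\mathcal M\cap U_\theta\not\subseteq U_0\}\big)>0. \tag{9}$$

(b) *$\operatorname{dist}(\xi,X)=O(\lambda(\xi)^v)$ on every bounded set.*

(c) *If $v<1$, then for every neighbourhood of every $\bar\xi\in X$ there is $c>0$ such that, for all small $t>0$, the neighbourhood contains a point $\xi(t)$ with $\lambda(\xi(t))\le t$ and $\operatorname{dist}(\xi(t),X)\ge c\,t^v$.*

*Proof* Let $\hat v$ denote the minimum in (9). It is 1 or a positive level.

By Lemma 3.2, $M(\xi)\in U_0$ for $\xi\in X$. If $0$ is a value of $w$, then $N_0\succeq0$, and Lemma 3.5 with $B=N_0$ and $R=0$ gives $\xi^\circ\in X$ such that $M(\xi^\circ)$ is positive definite on $\{i\mid w_i=0\}$. If $0$ is not a value, then $X=\{\xi\mid M(\xi)=0\}$. In both cases $\operatorname{aff}X=\{\xi\mid M(\xi)\in U_0\}$, and on bounded sets

$$\operatorname{dist}(\xi,X)=O\big(\operatorname{dist}(\xi,\operatorname{aff}X)+\lambda(\xi)\big). \tag{10}$$

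Indeed, $\lambda$ is Lipschitz, and in the first case a point $\xi'\in\operatorname{aff}X$ becomes feasible after moving a fraction $O(\lambda(\xi'))$ of the way to $\xi^\circ$.

Let $\ell$ be any opening. By Lemma 3.2 and the Cauchy–Schwarz inequality, $|b_l^{\mathrm T}M(\xi)c_l|=O(\lambda(\xi)^{\nu[\ell]})$ on bounded sets. These affine functions define $\operatorname{aff}X$, so (10) yields

$$\operatorname{dist}(\xi,X)=O(\lambda(\xi)^{\nu[\ell]}). \tag{11}$$

If all entries of $M(\xi)$ of level at least $\hat v$ vanish, then $M(\xi)\in U_0$ by the minimality of $\hat v$. The converse is clear. The pairs $(e_i,e_j)$ of level at least $\hat v$ therefore form an opening $\ell$ with $\nu[\ell]\ge\hat v$. This settles the case $\hat v=1$.

Suppose that $\hat v<1$, and choose $N\in(\mathcal M\cap U_{\hat v})\setminus U_0$. Let $A(t)$ be the curve (8) for $w$. Since $\Delta_t(t^{\hat v}N)\Delta_t$ is bounded, there is $\delta>0$ such that $B_\pm(t):=A(t)\pm\delta t^{\hat v}N\succ0$ for all small $t$. Apply Lemma 3.5 to both curves with the same $\kappa$. The resulting points satisfy $\lambda(\xi_\pm(t))\le t$ and

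$$M(\xi_+(t))-M(\xi_-(t))\in(2\delta/\kappa)\,t^{\hat v}N+U_0.$$

Since $N\notin U_0$ and $M(X)\subseteq U_0$, one of the two points is at distance at least $c\,t^{\hat v}$ from $X$, with $c>0$ independent of $t$. By (11), every opening then has $\nu[\ell]\le\hat v$. Hence $v=\hat v$, and all three assertions follow. ■

Sturm's bound corresponds to one strategy of Max. Facial reduction produces subspaces $\{0\}=V_0\subset\dots\subset V_d$ such that each $a\in V_k$ has a move with all $b_l\in V_{k-1}$, and there is an opening with all $b_l\in V_d$. Max then wins if the coin selects the first vector $d$ times in a row, so $v\ge2^{-d}$. The true exponent can be larger because Max may still win after an unfavourable toss.

The iteration $\nu_{N+1}=\mathcal T\nu_N$ can be viewed as a weighted facial reduction. The subspace $\{\nu_{N+1}\ge\theta\}$ is the largest range of a positive semi-definite matrix in $\mathcal M^\perp+\operatorname{span}\{b\odot c\mid\nu_N(b)+\nu_N(c)\ge2\theta\}$.

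**THEOREM 4.2** *The value of a feasible LMI of order $m$ is 1 or a rational number in $(0,1/2]$ with denominator at most $2^{m-1}$. If the LMI consists of $k$ SOC constraints, written as arrow blocks, and any number of linear inequalities, then the denominator is at most $2^k$.*

*Proof* Assume $v<1$. If $w$ has no value in $(0,1)$, then $v=1/2$. Otherwise let $\theta$ be its smallest such value. By Proposition 3.6, $\theta$ is the mean of $0$ and another value, so $\theta\le1/2$. Since $N_\theta\notin U_0$, formula (9) gives $v\le\theta\le 1/2$. Applying Proposition 3.6 to the largest value in $(0,1)$ shows that $1$ is also a value of $w$.

Let $\Theta$ consist of $v$ and the values of $w$ in $(0,1)$. In both cases above, $|\Theta|\le m-1$. Every $\theta\in\Theta$ is the level of an entry as in Proposition 3.6; if $v$ is not a value of $w$, this follows for $v$ from the minimality in (9). Hence

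$$2\theta=\theta^-+\theta^+,\qquad \theta^-<\theta<\theta^+,\qquad \theta^\pm\in\Theta\cup\{0,1\}.$$

Regard these equations as an integer linear system for the elements of $\Theta$. By the directed matrix-tree theorem, its determinant counts the ways to choose one of the arcs $\theta\to\theta^\pm$ for each $\theta$ without creating a cycle. Choosing all upward arcs is one such way. The determinant therefore lies between 1 and $2^{|\Theta|}$, and Cramer's rule gives the first bound.

For the second bound it suffices to show that $|\Theta|\le k$. Let $a_1,a_2,\dots$ be the components of $a$ in the diagonal blocks of $M$. Since $a_i\odot a_j\in\mathcal M^\perp$ for $i\ne j$, the pair $(a,a)$ is a move at each $a_i$. Hence $\nu(a_i)\ge\nu(a)$, and the adapted basis can be chosen block by block.

By Lemma 3.4, the eigenvalues of a block of $A(t)$ have the orders $t^{w_i}$, with $i$ in that block. All eigenvalues of a positive definite arrow matrix, except the smallest, lie within a factor 2 of each other. So $w$ takes at most two values on each arrow block. Entries outside the blocks vanish on $\mathcal M$. Thus each arrow block contributes at most one element to $\Theta$, and the linear inequalities contribute none. ■

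To close this section, we show that Max needs only finitely many positions.

**PROPOSITION 4.3** *There is a basis $f_1,\dots,f_m$ of $\mathbb R^m$ such that Max can win with probability $v$ using only multiples of the $f_i$ as positions and, up to scaling, one fixed move at each $f_i$.*

*Proof* Order the $w_i$ increasingly. For $\delta\in(0,1)$ let $\nu^\delta:=\lim_N(\delta\mathcal T)^N0$. Then $\nu^\delta=\delta\mathcal T\nu^\delta$ and $\delta^N\nu_N\le\nu^\delta\le\nu$, so $\nu^\delta\to\nu$ pointwise as $\delta\uparrow1$. By Lemma 3.1, $\nu^\delta$ has an adapted basis $f_i^\delta$ with increasingly ordered values $w_i^\delta$. Comparing the dimensions of superlevel sets gives $\liminf_{\delta\uparrow1}w_i^\delta\ge w_i$.

Since $\nu^\delta$ takes finitely many values, there is a best move at $f_i^\delta$. Expanding its vectors in the basis gives a move that is at least as good and consists of pairs $(\alpha f_j^\delta,f_k^\delta)$. Let $T_i$ be the set of index pairs $(j,k)$ used. With the empty minimum equal to 1,

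$$w_i^\delta\le\delta\min_{(j,k)\in T_i}\tfrac12(w_j^\delta+w_k^\delta).$$

The right-hand side is a monotone contraction. Iterating the inequality shows that this strategy wins from $f_i^\delta$ with probability at least $w_i^\delta$.

The guaranteed probability depends only on the pattern $(T_1,\dots,T_m)$, and one pattern recurs along a sequence $\delta\uparrow1$. Fix a basis $f$ from that sequence. Its strategy wins from $f_i$ with probability at least $w_i$. By counting dimensions, $\{\nu\ge\theta\}=\operatorname{span}\{f_i\mid w_i\ge\theta\}$. Hence the matrices $f_i\odot f_j$ with $w_i+w_j\ge2v$ span the same space as the corresponding $e_i\odot e_j$, and these pairs form the required opening. ■

## 5. The exact exponent of the operator $\Phi$

In this section (3) holds, and $\mathcal K$ may be any symmetric cone. Write $\langle F(\zeta),G(\zeta)\rangle=\|H\zeta\|^2+l(\zeta)$ with $l$ affine, and put $Q(\zeta):=(1-l(\zeta),\,1+l(\zeta),\,2H\zeta)$. The arrow matrix of $Q$ satisfies

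$$-\lambda_{\min}(L_{Q})=\frac{4\langle F,G\rangle}{\|(1+l,2H\zeta)\|+1-l},$$

and the denominator is at least 2. Thus $S$ is the feasible set of

$$M(\zeta):=\operatorname{diag}(L_{F(\zeta)},L_{G(\zeta)},L_{Q(\zeta)})\succeq0. \tag{12}$$

We call the value $v$ of (12) the *value of problem* (1). A solution is *maximally complementary* if it lies in $\operatorname{ri}S$. In particular, a unique solution is maximally complementary.

For $z=(x,y)$ and $z'=(x',y')$ put

$$g(z):=\langle x,y\rangle,\qquad [z,z']:=\langle x,y'\rangle+\langle x',y\rangle,\qquad z^\sharp:=(y,x).$$

Then $g(z-z')=g(z)+g(z')-[z,z']$, and $[z,z']\ge0$ for $z,z'\in\mathcal K\times\mathcal K$.

The map $z(\zeta):=(F(\zeta),G(\zeta))$ is an affine bijection onto an $n$-dimensional affine space $\mathcal L$, and $g\ge0$ on its direction space $\mathcal L_0$. Put $Z:=z(S)=\mathcal L\cap\mathcal C$. On bounded sets, the residual of (12) is comparable to

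$$r(\zeta):=\operatorname{dist}(z(\zeta),\mathcal K\times\mathcal K)+\max\{0,g(z(\zeta))\}.$$

We need two lemmas. The first is a variant of the Brøndsted–Rockafellar argument [6].

**LEMMA 5.1** *For $z=z(\zeta)$ and $\tau\in(0,1)$, there are $z'\in\mathcal L$ and a vector $h$ such that*

$$\|z'-z\|\le2\|h\|,\qquad \operatorname{dist}(z',\mathcal C)\le\tau\|h\|,\qquad \tau\|h\|^2\le2r(\zeta)(1+\|z\|+\|h\|).$$

*Proof* The space $\mathcal L_\tau:=\{h\mid h-\tau h^\sharp\in\mathcal L_0\}$ has dimension $n$, and on it

$$0\le g(h-\tau h^\sharp)=(1+\tau^2)g(h)-\tau\|h\|^2.$$

So $z+\mathcal L_\tau$ is the graph of a strongly monotone affine map. The complementarity problem of such a map is solvable [10], which gives $h\in\mathcal L_\tau$ with $\hat z:=z+h\in\mathcal C$.

Put $z':=\hat z-\tau h^\sharp\in\mathcal L$. The first two estimates are immediate. The third follows from $\tau\|h\|^2\le2g(h)$ and

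$$g(h)=g(z)-[\hat z,z]\le g(z)+\|\hat z\|\operatorname{dist}(z,\mathcal K\times\mathcal K).\qquad■$$

The second lemma is the familiar existence of an infeasible central path. We include the short argument. Let $E:=(e,e)$.

**LEMMA 5.2** *For $\mu\in(0,1]$ there is $\zeta_\mu$ such that $z_\mu=(x_\mu,y_\mu):=z(\zeta_\mu)+\mu E$ satisfies $x_\mu\in\operatorname{int}\mathcal K$ and $y_\mu=\mu x_\mu^{-1}$. The points $\zeta_\mu$ are bounded, $r(\zeta_\mu)=O(\mu)$, and $[z_\mu,s]=O(\mu)$ uniformly for $s$ in a bounded subset of $Z$.*

*Proof* Let $s\in Z$. The set $\mathcal L+\mu E$ is a maximal monotone graph, and it contains the point $(\hat x,\hat y):=s+\mu E\in\operatorname{int}(\mathcal K\times\mathcal K)$. By (K2), the sum theorem and Minty's theorem [20, Chapter 12], for each $\eta>0$ it contains a point $(x,y)$ with $x\in\operatorname{int}\mathcal K$ and $y+\eta x=\mu x^{-1}$. Monotonicity gives

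$$\langle x,\hat y\rangle+\mu\langle\hat x,x^{-1}\rangle\le\mu\langle e,e\rangle+\langle\hat x,\hat y\rangle+\eta\|\hat x\|^2/4.$$

Hence $x$ and $x^{-1}$ stay bounded as $\eta\downarrow0$, and a cluster point gives $z_\mu$.

For any $s\in Z$, the inequality $g(z_\mu-s-\mu E)\ge0$ reads

$$[z_\mu,s]+\mu[z_\mu,E]\le\mu\langle e,e\rangle+\mu[s,E]+\mu^2\langle e,e\rangle.$$

Both terms on the left are non-negative. So $z_\mu$ is bounded and $[z_\mu,s]=O(\mu)$. Finally, $g(z_\mu)=\mu\langle e,e\rangle$ gives $r(\zeta_\mu)=O(\mu)$. ■

**THEOREM 5.3** *Assume (3), with $\mathcal K$ a symmetric cone, and let $v$ be the value of the problem. Put $\gamma^*:=v/(1-v)$ if $v\le1/2$, and $\gamma^*:=1$ if $v=1$.*

(a) *At every solution, the exact exponent of $\|\Phi\|$ lies in $[v,\gamma^*]$.*

(b) *At every maximally complementary solution it equals $\gamma^*$, and (2) holds with $\gamma=\gamma^*$.*

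*Proof* (a) By (K3), $r=O(\|\Phi\|)$ on bounded sets. Theorem 4.1(b) therefore gives (2) with $\gamma=v$.

For the upper bound we may assume $v<1/2$. Suppose that (2) holds on a ball about $\bar\zeta$. Theorem 4.1(c) gives points $\zeta(t)$ in the concentric ball of half the radius with $r(\zeta(t))=O(t)$ and $\operatorname{dist}(z(\zeta(t)),Z)\ge c\,t^v$.

Apply Lemma 5.1 with $\tau=\Lambda t^{1-2v}$, where $\Lambda\ge1$ is fixed. For small $t$ it gives $\|h\|\le C\Lambda^{-1/2}t^v$, with $C$ independent of $\Lambda$. If $\Lambda$ is large enough, then

$$\operatorname{dist}(z',Z)\ge\tfrac12c\,t^v,\qquad \operatorname{dist}(z',\mathcal C)=O(t^{1-v}).$$

For small $t$, the point $z'$ corresponds to a point of the ball. By (K3), inequality (2) forces $\gamma(1-v)\le v$.

(b) By (a) and Theorem 4.2, we may assume $v\le1/2$. Let $\zeta\notin S$ be close to $\bar\zeta\in\operatorname{ri}S$, and put $z=z(\zeta)$. Let $\hat z=(\hat x,\hat y)\in\mathcal C$ and $s=z(\zeta_s)\in Z$ be nearest points to $z$. Put

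$$h:=z-s\in\mathcal L_0,\qquad D:=\|h\|,\qquad \varepsilon:=\|z-\hat z\|\le D,\qquad \mu:=\varepsilon D.$$

It suffices to prove $D=O(\mu^v)$, because this gives $D=O(\varepsilon^{v/(1-v)})$. We may therefore assume $\mu^v\le D$. All constants below are independent of $\zeta$.

*Step 1: $\hat z$ is dominated by $z_\mu$.* We have $-[\hat z,s]=g(\hat z-s)=g(h)+O(\varepsilon D)$. Since $[\hat z,s]$ and $g(h)$ are non-negative,

$$[\hat z,s]=O(\mu),\qquad g(h)=O(\mu). \tag{13}$$

By Lemma 5.2 and Theorem 4.1(b), we can write $z(\zeta_\mu)=s'+k$ with $s'\in Z$ bounded, $k\in\mathcal L_0$ and $\|k\|=O(\mu^v)$. Moreover,

$$0\le g(k)=g(z(\zeta_\mu))-[z_\mu,s']+\mu[E,s']\le O(\mu).$$

Now expand

$$[\hat z,z_\mu]=[\hat z,s']+[s,k]+[h,k]+[\hat z-z,k]+\mu[\hat z,E].$$

Each term is at most $O(\mu)$. This is clear for the last one, and the other four are bounded as follows.

- Since $s$ is close to $z(\bar\zeta)\in\operatorname{ri}Z$, we have $s+\delta(s-s')\in Z$ for a fixed $\delta>0$. Hence $[\hat z,s']\le(1+1/\delta)[\hat z,s]$.
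- $[s,k]=[s,z_\mu]-[s,s']-\mu[s,E]\le[s,z_\mu]$.
- $[h,k]\le g(h)+g(k)$, because $g(h-k)\ge0$.
- $[\hat z-z,k]\le\varepsilon\|k\|=O(\varepsilon\mu^v)$, and $\varepsilon\mu^v\le\varepsilon D=\mu$.

On the other hand, $[\hat z,z_\mu]=\mu\langle\hat x,x_\mu^{-1}\rangle+\mu\langle\hat y,y_\mu^{-1}\rangle$. Both inner products are therefore bounded, and (K2) gives a constant $C$ with

$$0\preceq L_{\hat x}\preceq C(L_{F(\zeta_\mu)}+\mu I),\qquad 0\preceq L_{\hat y}\preceq C(L_{G(\zeta_\mu)}+\mu I). \tag{14}$$

*Step 2: an optimal opening controls $D$.* Let $(b,c)$ be a pair from an optimal opening of (12). Split $b=(b_1,b_2,b_3)$ and $c=(c_1,c_2,c_3)$ according to the three blocks.

Apply Lemma 3.2 at $\zeta_\mu$, with $t$ a fixed multiple of $\mu$. Together with (14), it gives $b_1^{\mathrm T}L_{\hat x}b_1=O(\mu^{\nu(b)})$ and $c_1^{\mathrm T}L_{\hat x}c_1=O(\mu^{\nu(c)})$. Since $\varepsilon\le\mu^{1/2}\le\mu^v$, we obtain

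$$|b_1^{\mathrm T}L_{F(\zeta)}c_1|\le|b_1^{\mathrm T}L_{\hat x}c_1|+O(\varepsilon)=O(\mu^v).$$

The second block is treated in the same way.

For the third block, one of $\nu(b)$ and $\nu(c)$ is positive, so $b_3^{\mathrm T}L_{Q(\zeta_s)}c_3=0$ by Lemma 3.2. By (13), $\|H(\zeta-\zeta_s)\|^2=g(h)=O(\mu)$. Since $|g(z)|=O(\varepsilon)$, also $l(\zeta)-l(\zeta_s)=O(\mu^{1/2})$. Hence $b_3^{\mathrm T}L_{Q(\zeta)}c_3=O(\mu^{1/2})$.

Thus $b^{\mathrm T}M(\zeta)c=O(\mu^v)$ for all pairs of the opening, which gives $\operatorname{dist}(\zeta,\operatorname{aff}S)=O(\mu^v)$. Near $\bar\zeta\in\operatorname{ri}S$ this distance equals $\operatorname{dist}(\zeta,S)\asymp D$. ■

In particular, under (3), the Lipschitz bound assumed in [16] holds at a maximally complementary solution if and only if Max wins with probability at least $1/2$. If it fails there, then $v<1/2$, and the exact exponent is the odds $v/(1-v)$ in favour of Max.

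## 6. Examples and complexity

This section shows that stochastic games cannot be avoided. We identify the three-dimensional SOC with the $2\times2$ positive semi-definite matrices through $x\mapsto\left[\begin{smallmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{smallmatrix}\right]$. Any $n$-dimensional affine space of pairs $(x,y)$ on whose directions $g\ge0$ can be parametrized by $\zeta=x+y$. If it meets $\mathcal C$, it therefore defines a problem satisfying (3).

A *simple stochastic game* [7] is a finite directed graph with two sinks, *win* and *lose*. Every other vertex $k$ has two successors $k',k''$ and is a max, min or average vertex. Its value $\pi_k$ is the optimal probability of reaching *win*. This value is the maximum, minimum or mean of $\pi_{k'}$ and $\pi_{k''}$, respectively, and it is the limit of the finite-horizon values. The game is *stopping* if a sink is reached almost surely under all strategies. Solving a general game reduces in polynomial time to solving a stopping one [7].

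Put $x_{\rm lose}:=1$, introduce a variable $x_k\ge0$ for every other vertex, and impose

$$x_k\le x_{k'},\ x_k\le x_{k''}\ \ (\max),\qquad x_k\le x_{k'}+x_{k''}\ \ (\min),\qquad \begin{bmatrix}x_{k'}&x_k\\x_k&x_{k''}\end{bmatrix}\succeq0\ \ (\text{average}). \tag{15}$$

This encoding is in the spirit of [1] and of the SOC representations of rational powers in [3].

**LEMMA 6.1** *Consider a stopping game with $\pi_*:=\min_{k\ne\mathrm{lose}}\pi_k>0$.*

(a) *The system (15) with the added constraint $x_{\rm win}\le0$ has feasible set $\{0\}$ and exact exponent $\pi_*$.*

(b) *The KKT system for minimizing $\frac12x_{\rm win}^2$ subject to (15) has a unique solution and value $\pi_*/2$.*

*Proof* (a) The point $x_k=t^{\pi_k}$ satisfies (15) and has $x_{\rm win}=t$. Conversely, let a bounded $x$ violate the constraints by at most $t$. The numbers $f_k:=|x_k|+t$ satisfy $f_{\rm win}=O(t)$. According to the type of $k$, they also satisfy

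$$f_k=O(\min\{f_{k'},f_{k''}\}),\qquad f_k=O(f_{k'}+f_{k''}),\qquad\text{or}\qquad f_k^2=O(f_{k'}f_{k''}).$$

Induction on the horizon gives

$$f_k=O(t^{\pi_k-\eta})\quad\text{for every }\eta>0. \tag{16}$$

Both assertions follow.

(b) Write the constraints as $d+Ax\in\mathcal K$. Then $d\in\mathcal K$ and $A$ is injective. The KKT system corresponds to

$$\mathcal L=\{(d+Ax,y)\mid A^{\mathrm T}y=x_{\rm win}e_{\rm win}\},$$

where $e_{\rm win}$ is the coordinate vector of $x_{\rm win}$. On $\mathcal L$ we have $g=\langle d,y\rangle+x_{\rm win}^2$. Let $T_k$ be the largest expected duration of a play from $k$, over all strategies of both players. Then $\hat x_k:=\exp(-T_k)$ is strictly feasible.

If $r\le t$ at a bounded point, then $|\langle d,y\rangle|=O(t)$ and $x_{\rm win}=O(t^{1/2})$. By (16), $x=O(t^{\pi_*/2-\eta})$. Also

$$\langle d+A\hat x,y\rangle=\langle d,y\rangle+x_{\rm win}=O(t^{1/2}),$$

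so strict feasibility gives $y=O(t^{1/2})$. Thus $x=0$, $y=0$ is the only solution, and $v\ge\pi_*/2$.

For the reverse inequality take $x_k=t^{\pi_k/2}$. Give the constraint $x_{\rm win}\ge0$ the multiplier $t^{1/2}$ and all others the multiplier zero. This point has $r=t$. ■

**THEOREM 6.2**

(a) *The exact exponents of feasible LMIs are precisely 1 and the rational numbers in $(0,1/2]$. All of them occur for SOC systems.*

(b) *Every rational number in $(0,1/2]$ is the exact exponent of $\|\Phi\|$ for the KKT system of a linear SOCP with a unique primal-dual solution.*

(c) *Solving simple stochastic games reduces in polynomial time to computing the exact exponent of an SOC system with rational data. It also reduces to computing the exact exponent of $\|\Phi\|$ for an SOCCP with rational data that satisfies (3) and has a unique solution.*

*Proof* (a) One inclusion is Theorem 4.2, and linear inequalities have exponent 1. Let $\alpha\ge1$ and $\beta\ge2\alpha$ be integers. Take sinks $0$ (*lose*) and $\beta$ (*win*), and average vertices $\alpha,\dots,\beta-1$. The successors of $\alpha$ are $0$ and $2\alpha$, and those of every other $k$ are $k\pm1$. The play is a martingale that is absorbed almost surely, so $\pi_k=k/\beta$. Lemma 6.1(a) gives the exponent $\alpha/\beta$. System (4) is the case $\alpha=2$, $\beta=5$.

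(b) Let $\beta\ge3\alpha$ and $J=\{\alpha,\dots,\beta-\alpha\}$. Define $(k',k'')$ to be $(0,2\alpha)$ for $k=\alpha$, to be $(\beta-2\alpha,\beta)$ for $k=\beta-\alpha$, and to be $(k-1,k+1)$ for the other $k\in J$. With $x_0=1$, minimize $x_\beta$ subject to the matrix constraints in (15) for $k\in J$.

The dual variables are matrices $\left[\begin{smallmatrix}y_k'&-u_k\\-u_k&y_k''\end{smallmatrix}\right]\succeq0$ that satisfy

$$2u_j=\sum_{k'=j}y_k'+\sum_{k''=j}y_k''\quad(j\in J),\qquad y_{\beta-\alpha}''=1.$$

The duality gap is $x_\beta+y_\alpha'$.

Suppose that $r\le t$ at a bounded point. Then $x_\beta$ and $y_\alpha'$ are $O(t)$, and (16) gives $x_k=O(t^{k/\beta-\eta})$. For the dual variables put $f_j=|u_j|+t$ for $j\in J$, $f_0=t$ and $f_\beta=1$. All diagonal entries are at least $-O(t)$, so the equations give $y_k'=O(f_{k'})$ and $y_k''=O(f_{k''})$. Hence $f_k^2=O(f_{k'}f_{k''})$. Using (16) with the sinks interchanged, we get $f_k=O(t^{1-k/\beta-\eta})$.

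Thus all variables except $y''_{\beta-\alpha}=1$ are $O(t^{\alpha/\beta-\eta})$. The solution is therefore unique, and $v\ge\alpha/\beta$. The points $x_k=t^{k/\beta}$, paired with the dual solution, show that $v=\alpha/\beta$. By Theorem 5.3 the exponent is $\alpha/(\beta-\alpha)$, which ranges over all rational numbers in $(0,1/2]$.

(c) Take a stopping game and a vertex with value $\pi$. Replace *lose* by an average vertex leading to *win* and to a new losing sink. This changes each old value $\pi_k$ into $(1+\pi_k)/2$. Then add an average vertex leading to the chosen vertex and to the new losing sink. The resulting game has $\pi_*=(1+\pi)/4$. By Lemma 6.1 and Theorem 5.3, the two exponents in question are $(1+\pi)/4$ and $(1+\pi)/(7-\pi)$. Each determines $\pi$. ■

Finally, we show that the restriction to maximally complementary solutions in Theorem 5.3(b) is essential.

**THEOREM 6.3** *It is coNP-hard to decide whether (2) holds with $\gamma=1$ at a given solution of an SOCCP satisfying (3). This remains true for rational data, three-dimensional cones and value $v=1/2$, with the promise that the exact exponent is $1/2$ or $1$.*

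*Proof* Let $N$ be a square matrix with $\langle u,Nu\rangle\ge0$ for all $u$. For $\zeta=(a,b,u)$ put

$$F_i(\zeta)=\begin{bmatrix}a_i&u_i\\u_i&0\end{bmatrix},\qquad G_i(\zeta)=\begin{bmatrix}0&(Nu)_i\\(Nu)_i&b_i\end{bmatrix}.$$

Then (3) holds and $S=\{a\ge0,\ b\ge0,\ u=0\}$. On bounded sets $\|u\|^2=O(r)$, while $r=O(\|u\|^2)$ when all $a_i=b_i=1$. Hence $v=1/2$. Consider the condition

$$u_i(Nu)_i=0\ \text{ for all } i,\ \text{ for some }u\ne0. \tag{17}$$

Suppose that (17) holds. For a small $\delta>0$, take $(a_i,b_i)=(\delta,0)$ if $u_i\ne0$, and $(a_i,b_i)=(0,\delta)$ otherwise. At $\zeta=(a,b,tu)$, one matrix of each pair is zero and the other is within $O(t^2)$ of the cone. So $\|\Phi\|=O(t^2)$, while $\operatorname{dist}(\zeta,S)=t\|u\|$. With Theorem 5.3(a), the exact exponent at $0$ is $1/2$.

Conversely, suppose that the Lipschitz bound fails at $0$, and put $\varepsilon=\operatorname{dist}(z(\zeta),\mathcal C)$. The negative parts of $a$ and $b$ are $O(\varepsilon)$, so $\varepsilon/\|u\|\to0$ along some sequence. Complementary positive semi-definite matrices $X,Y$ satisfy $XY=0$, and hence $X_{12}Y_{12}=-X_{11}Y_{11}\le0$. A cluster point $\bar u$ of $u/\|u\|$ therefore satisfies $\bar u_i(N\bar u)_i\le0$ for all $i$. These numbers have a non-negative sum, so (17) holds.

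It remains to encode Subset Sum in (17). Given positive integers $c_1,\dots,c_k$ and $\beta$, let $P:=\beta I-\mathbf 1c^{\mathrm T}$. Define $N$ on $\mathbb R^{2k}$ by

$$N(s+d,\,s-d):=(Ps-P^{\mathrm T}d+d,\ -Ps-P^{\mathrm T}d-d).$$

For $u=(s+d,s-d)$ we have $\langle u,Nu\rangle=2\|d\|^2$. So (17) holds exactly when some $s\ne0$ satisfies $s_i(\beta s_i-c^{\mathrm T}s)=0$ for all $i$. Such an $s$ is constant on its support $J$, and it exists exactly when $\sum_{i\in J}c_i=\beta$ for some $J$. ■

## 7. Conclusion

The exact Hölder exponent of a feasible LMI is the value of a coin-tossing game. It is certified from below by a strategy on $m$ positions, and from above by a curve built from (8). For monotone affine complementarity problems satisfying (3), the same game gives the exact exponent of the least-square operator of [16] at all maximally complementary solutions.

At the remaining solutions we have determined the reciprocal of the exponent only to within an additive 1, and Theorem 6.3 shows that finding it exactly is computationally hard. Nonlinear and non-monotone mappings are not covered. We also leave open whether $v$ can be computed in polynomial time with oracles for conic feasibility and for simple stochastic games.
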